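# Typical Convergence Rate of the Sub-Gradient Projection Algorithm for the Non-Focusing Constraint $x^2+|y|^{2m}\le 0$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linear convergence theorem of Tian, Shi and Chen for the simultaneous sub-gradient projection algorithm (SSPA for short) assumes linear focusing. We determine what happens without this assumption for the planar constraint $x^2+|y|^{2m}\le0$, $m>1$, where the SSPA is Polyak's method with relaxation. Fix any sequence of step sizes, constant or dynamic, in a compact subinterval of $(0,2)$. On a set of starting points of Lebesgue density one at the solution, the error has order $n^{-1/(m-1)}$, from above and from below, up to logarithmic factors. We also find the exact growth of the mean of $|y_n|^{1-m}$ outside a small exceptional set. Exceptions occur in both directions. Some orbits attain the worst-case order $n^{-1/(2m-2)}$, and a specially chosen sequence of step sizes gives linear convergence on an open set.

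**Keywords:** linear focusing; lower bound; multiple-sets split feasibility problem; sub-gradient projection; Polyak step size

---

## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between Hilbert spaces and convex sets $C_i=\{c_i\le0\}\subseteq H_1$, $Q_i=\{q_i\le0\}\subseteq H_2$. The multiple-sets split feasibility problem [1,2] asks for a point
$$z\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Az\in\bigcap_{i=1}^tQ_i .$$
Censor et al. [3] replaced the sets by the half-spaces $C_{i,n}$, $Q_{i,n}$ obtained by linearizing $c_i$ at $z_n$ and $q_i$ at $Az_n$. Tian et al. [4] studied a version with dynamic step sizes, the SSPA:
$$z_{n+1}=z_n-\gamma_n\sum_{i=1}^t\alpha_i\big[(I-P_{C_{i,n}})z_n+A^*(I-P_{Q_{i,n}})Az_n\big].$$
Their linear convergence theorem assumes bounded linear regularity, an interior condition on the $Q_i$, and linear focusing in the sense of Bauschke and Borwein [5]:
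$$\beta\, d_{Q_i}(Az_n)\le d_{Q_{i,n}}(Az_n)\quad\text{for some }\beta>0\text{ and all }i,n. \tag{1}$$

Condition (1) concerns the unknown orbit. It follows from Slater's condition [5,6], and infinitely flat constraints easily show that it cannot simply be deleted. One may still hope to delete it for polynomial constraints and most starting points. We test this on the instance
$$t=1,\quad A=I,\quad C_1=\mathbb R^2,\quad q_1(x,y)=q(x,y)=x^2+|y|^{2m},\quad m>1. \tag{2}$$
Here $Q_1=\{0\}$, bounded linear regularity holds with constant one, and the interior condition is vacuous. The SSPA becomes Polyak's iteration [7]:
$$z_{n+1}=z_n-\gamma_n\frac{q(z_n)}{\|\nabla q(z_n)\|^2}\nabla q(z_n),\qquad z_n=(x_n,y_n). \tag{3}$$
It converges linearly on both coordinate axes.

The closest earlier work is that of He et al. [8]. Their analysis under smoothness and Hölder growth gives $\|z_n\|=O(n^{-1/(2m-2)})$, and they list no lower bound for this class. Their lower bounds for smooth functions use special zigzag orbits on quadratics, which they show to be unstable for $\gamma_n\equiv1$. Such orbits do not determine the behavior of a typical starting point. Davis et al. [9] obtained nearly linear convergence under quartic growth with a different method, which places many short gradient steps between Polyak steps. Chaotic behavior of gradient methods on quadratics is studied in [10,11].

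We prove the following for (3), with step sizes fixed in advance in a compact subinterval of $(0,2)$.

- For all but a fraction $O(d^{(m-1)/24})$ of the starting points in $[-d,d]^2$, and all large $n$,
$$\frac1{n\ln n}\le\|z_n\|^{m-1}\le\frac{\ln^2n}{n}.$$
So no such sequence of step sizes restores linear convergence for typical points near the solution. The typical exponent is, however, exactly twice the guaranteed one (Theorem 1).
- On the same set, the mean of $|y_n|^{1-m}$ has an explicit asymptotic form. For Polyak's step $\gamma_n\equiv1$ on $x^2+y^4$, the mean of $1/|y_n|$ is $n/\sqrt3+o(n)$ (Theorem 2).
- Some orbits attain the order $n^{-1/(2m-2)}$ (Theorem 3). For a suitable dynamic sequence, an open set of orbits converges linearly (Theorem 4). Hence Theorem 1 becomes false if "all but a small fraction" is replaced by "almost all".

We do not know whether the exceptional set is null when the step size is constant.

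The mechanism is as follows. The ratio $x/|y|^m$ approximately follows a chaotic Boole-type map. About once in $|y|^{1-m}$ steps it comes very close to zero, and then $|y|$ drops by a constant factor. That such maps preserve the Cauchy law is classical [12]. We also use the variation estimate of Lasota and Yorke [13] and the idea of iterating nearly horizontal curves, from the work of Viana [14] and Dolgopyat (see [15]). Theorem 4 borrows the idea of repeated critical passages from constructions of wandering domains [16]. The required estimates are all proved below.

Section 2 contains these estimates. Section 3 proves the typical rate and its constant, and Section 4 constructs the exceptional orbits.

## 2. Preliminaries

Fix $m>1$ and $0<\underline\gamma\le\bar\gamma<2$. The step sizes $\gamma_n\in[\underline\gamma,\bar\gamma]$ do not depend on $z_0$, and $\rho_n=\gamma_n/2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m,\underline\gamma,\bar\gamma$. A small threshold $\bar\varepsilon>0$, depending on the same data, will be decreased finitely many times without affecting these constants. For a single step we drop the index $n$ and mark time $n+1$ by a superscript $+$.

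By symmetry we take $y>0$. Put
$$u=\frac{x}{y^m},\quad \varepsilon=my^{m-1}=e^{-\ell},\quad w=\frac u\varepsilon,\quad r=\sqrt{u^2+\varepsilon^2},\quad R=r+\frac1r,$$
$$D=\frac{\varepsilon^2(1+u^2)}{r^2}=\varepsilon^2+(1-\varepsilon^2)\frac{\varepsilon^2}{r^2},\qquad \theta=1-\frac{\rho D}{m}.$$
For $\varepsilon\le1$ we have $\varepsilon^2\le D\le1$. Iteration (3) reads $x^+=(1-\rho D/\varepsilon^2)x$, $y^+=\theta y$. In the coordinates $(u,\ell)$ it becomes $u^+=f(u,\ell)$, $\ell^+=\ell+g(u,\ell)$, where
$$f=\theta^{-m}\Big((1-\rho)u-\rho(1-\varepsilon^2)\frac u{r^2}\Big),\qquad g=-(m-1)\ln\theta. \tag{4}$$
In particular, $\varepsilon_n$ decreases.

The map has two limiting forms as $\varepsilon\to0$. For $u\ne0$,
$$f=\theta^{-m}\Big(B(u)+\frac{\rho D}{u}\Big),\qquad B(u)=(1-\rho)u-\frac\rho u. \tag{5}$$
For bounded $w$, the quantities $\varepsilon f$ and $g$ are smooth functions of $(w,\varepsilon^2,\rho)$. At $\varepsilon=0$ they equal $-\rho F(w)$ and $G(w)$, where, with $a=\rho/m$,
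$$F(w)=\frac{w(1+w^2)^{m-1}}{(1-a+w^2)^m},\qquad G(w)=-(m-1)\ln\Big(1-\frac a{1+w^2}\Big).$$
Differentiation gives
$$F'(w)=\frac{(1+w^2)^{m-2}}{(1-a+w^2)^{m+1}}\big(1-a-(2m-1)aw^2-w^4\big). \tag{6}$$
Thus $F'$ has exactly two real zeros $\pm w_*$. They are simple, and $1\lesssim w_*=w_*(\rho)<1$.

**Lemma 1.** *Let $\varepsilon\le1$ and $i+j\le2$.*

*(i) We have $g\asymp D$, $|\partial_u^i\partial_\ell^jg|\lesssim Dr^{-i}$ and $|\partial_u^if|\lesssim Rr^{-i}$. If $j\ge1$, then $|\partial_u^i\partial_\ell^jf|\lesssim DRr^{-i}$.*

*(ii) If $|w|\ge1$, then $B'\asymp R/r$, $|B''|\lesssim Rr^{-2}$ and $|\partial_u^i(f-B)|\lesssim DRr^{-i}$.*

*(iii) If $\varepsilon\le\bar\varepsilon$, then $|f|\le(1-\rho/2)|u|+O(1/r)$.*

**Proof.** Since $|\partial_u^i\partial_\ell^jr^{-2}|\lesssim r^{-2-i}$, we have $|\partial_u^i\partial_\ell^jD|\lesssim Dr^{-i}$. The same bounds follow for $g$ and $\theta^{-m}-1$. The bracket in (4) has $i$-th $u$-derivative $O(Rr^{-i})$, and its $\ell$-derivative is $-2\rho uD/r^2$. The product rule gives (i). Part (ii) follows from (5) and $r\asymp|u|$. Part (iii) follows from (4), $\theta^{-m}=1+O(D)$ and $D|u|\le\varepsilon^2|u|+1/r$. □

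By (iii), the region $\mathcal R=\{\varepsilon\le\bar\varepsilon,\ |u|\le\varepsilon^{-2}\}$ is invariant. Moreover, for every orbit with $\varepsilon_0\le\bar\varepsilon$, the quantity $\varepsilon_n|u_n|=m|x_n|/y_n$ is eventually $O(1)$. Hence
$$\|z_n\|^{m-1}\asymp\varepsilon_n\quad\text{for all large }n. \tag{7}$$
Part (i) gives
$$\varepsilon_{n+1}^{-2}-\varepsilon_n^{-2}\asymp D_n\varepsilon_n^{-2}\ge1,\qquad\text{so}\qquad\varepsilon_n\lesssim n^{-1/2}. \tag{8}$$

Next we choose a metric in which the map expands. Let $c_0>0$ be defined by $c_0^2=\min4\rho(1-\rho)$, the minimum being over the admissible $\rho$. Set
$$W_0(u)=\sqrt{c_0^2+u^2},\qquad W(u)=W_0(u)^{47/48}(1+u^2)^{1/48}\asymp(1+|u|)^{49/48}.$$
The identities $(uB')^2=B^2+4\rho(1-\rho)$ and $1+B^2=(1+u^2)\big((1-\rho)^2+\rho^2u^{-2}\big)$ imply, for a constant $\lambda_0<1$,
$$W_0(B(u))\le|u|B'(u),\qquad W(B(u))\le\lambda_0B'(u)W(u). \tag{9}$$
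Since $r\lesssim W$ and $Dr\le\varepsilon^2r+\varepsilon$, we also have
$$Dr/W\lesssim\min\{D,\varepsilon\}. \tag{10}$$

**Definition 1.** *Put $\omega=\varepsilon^{-1/24}$ and $\zeta=\omega(|w|-w_*)$. A point of $\mathcal R$ is regular, for the current step size, if $|\zeta|\ge1$.*

The derivative of one step sends the vector $(1,k)$ to $P\cdot(1,k^+)$, where
$$P=f_u+f_\ell k,\qquad k^+=\frac{k+g_u+g_\ell k}{P}.$$
We write $\Lambda=W^+/(W|P|)$.

**Lemma 2.** *There are constants $K\ge2$ and $\lambda_1<1$ such that the following hold at every regular point whenever $W|k|\le\omega^3$.*

*(i) $P$ has the sign of $|w|-w_*$, and $|P|\gtrsim R/(\omega r)$. If $|w|\ge K$, then $B'/2\le P\le2B'$ and $P=B'(1+O(D\omega^3))$.*

*(ii) $W^+\lesssim\omega R$, $\ W^+/|P|\lesssim\omega^2r$, $\ \Lambda\le\lambda_1$ and $D\Lambda\lesssim\varepsilon\omega^2$.*

*(iii) $W^+|k^+|\le(1+O(D))\Lambda W|k|+O(D\omega^2)\le\omega^3$.*

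**Proof.** First let $|w|\ge K$, so that $D\le\varepsilon^2+K^{-2}$. Lemma 1 gives
$$P=B'\big(1+O(D+\omega^3Dr/W)\big),\qquad |W(f)-W(B)|\lesssim DR^{49/48}\lesssim DB'W,$$
with constants independent of $K$. By (9) and (10), choosing $K$ large and then $\bar\varepsilon$ small yields (i) and $\Lambda\le\lambda_1:=(1+\lambda_0)/2$ in this case. Fix this $K$.

If $|w|\le K$, then $r\asymp\varepsilon$, $R\asymp1/\varepsilon$ and
$$\varepsilon^2P=-\rho F'(w)+O(\varepsilon\omega^3).$$
Regularity and (6) give $|F'(w)|\gtrsim1/\omega$, and (i) follows.

In both cases $W^+\lesssim R^{49/48}\lesssim\omega R$, because $R\lesssim\varepsilon^{-2}$ on $\mathcal R$. Thus $W^+/|P|\lesssim\omega^2r$, and (10) gives $D\Lambda\lesssim\varepsilon\omega^2$. When $|w|\le K$ we have $D\asymp1$, so this also gives $\Lambda\le\lambda_1$. This proves (ii). Part (iii) follows from (ii), the formula for $k^+$ and Lemma 1(i). □

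By (ii), we may assume that each of the finitely many factors $(1+O(D))\Lambda$ appearing below is at most $\lambda:=(1+\lambda_1)/2$.

We now follow a horizontal segment of starting points. Fix $\varepsilon_0\le\bar\varepsilon$ and $1\le U\le\varepsilon_0^{-2}$, and let $u_0=s\in[-U,U]$. The symbol $\mathbb E$ denotes the average over $s$.

Call a smooth function $p_0$ *admissible* if it has compact support in $(-U,U)$, satisfies $0\le p_0\le1$, and has total variation at most $2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $(-2,2)$. For $\alpha\in[-2,1]$ put
$$p_n=p_0\prod_{j<n}\chi(\zeta_j),\qquad h_n=p_n\varepsilon_n^{-\alpha}.$$
These are smooth functions of $s$. On $\operatorname{supp}p_n$ the orbit is regular at all times before $n$. All estimates below are uniform in $\varepsilon_0$, $U$, $p_0$ and $\alpha$.

At time $n$, a dot denotes differentiation along the image curve: $\dot\varphi=\partial_s\varphi/\partial_su_n$. Let $k=\dot\ell$ and $\kappa=\dot k$.

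**Lemma 3.** *On $\operatorname{supp}p_n$ we have $\partial_su_n\neq0$, $W|k|\le\omega^3$ and $W^2|\kappa|\le\omega^{11}$. On $\operatorname{supp}p_{n+1}$, the step from time $n$ satisfies*
$$|\dot P-f_{uu}|\lesssim D\omega^{11}Rr^{-2},\qquad W^+|\dot P|/P^2\lesssim\omega^3. \tag{11}$$

**Proof.** Initially $k=\kappa=0$. Assume the first three assertions at time $n$. Since $\partial_su^+=P\,\partial_su$ and $\omega^+\ge\omega$, Lemma 2 gives the first two at time $n+1$. By Lemma 1 and $r\lesssim W$,
$$|\dot P-f_{uu}|=|2f_{u\ell}k+f_{\ell\ell}k^2+f_\ell\kappa|\lesssim\omega^{11}\frac{Dr}{W}Rr^{-2}.$$
With (10), this proves the first bound in (11) and also $|\dot P|\lesssim Rr^{-2}$. Lemma 2 then gives the second bound. Finally,
$$\kappa^+=\frac{\kappa+\ddot g-k^+\dot P}{P^2},\qquad|\ddot g|\lesssim D(\omega^6r^{-2}+|\kappa|).$$
Therefore $(W^+)^2|\kappa^+|\le\lambda\omega^{11}+O(\omega^{10})\le\omega^{11}$. □

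Both $|uB''|/B'=2\rho/((1-\rho)u^2+\rho)$ and $1-|u|/W_0$ are comparable to $(1+u^2)^{-1}$. Hence there is a constant $M_0$ with
$$\frac{M_0}{W_0B'}+\frac{|B''|}{B'^2}\le\frac{M_0}{|u|B'}. \tag{12}$$
On $\operatorname{supp}p_n$ define
$$Z_n=\partial_s\Big(\frac{h_n}{\partial_su_n}\Big),\qquad Y_n=W\max\Big\{|Z_n|-\frac{M_0h_n}{W_0},\,0\Big\}+h_n\omega W|k|,$$
and set both equal to zero elsewhere. The quantity $Y_n$ will be the error term in an integration by parts.

**Lemma 4.** *We have $\mathbb EY_0\lesssim\varepsilon_0^{-\alpha-1}$ and $Y_{n+1}\le\lambda Y_n+O(h_nD_n\varepsilon_n^{-1/2})$.*

**Proof.** The first claim follows from $\mathbb EY_0\le\varepsilon_0^{-\alpha}W(U)/U$. For the second, we work on $\operatorname{supp}p_{n+1}$ and first show that
$$\frac{M_0}{W_0|P|}+\frac{|\dot P|}{P^2}\le\frac{M_0}{W_0^+}+O\Big(\frac{D\omega^{12}}{W^+}\Big). \tag{13}$$
If $|w|\le K$, the left side is $O(\omega^3/W^+)$ by Lemma 2 and (11), while $D\asymp1$. If $|w|\ge K$, Lemmas 1(ii) and 2(i), with (11) and (12), bound the left side by
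$$\frac{M_0}{|u|B'}+O\Big(\frac{D\omega^{11}}R\Big).$$
Here $|u|B'\asymp R$, and (9) gives $W_0^+\le W_0(B)+O(DR)\le(1+O(D))|u|B'$. Since $1/R\lesssim\omega/W^+$, (13) follows.

Write $h^+=\nu h$ with $\nu=\chi(\zeta)e^{\alpha g}\le1+O(D)$. We have $|\dot g|\lesssim D\omega^3/r$. Where $\chi'(\zeta)\ne0$, we have $D\asymp1$, $r\asymp\varepsilon$ and $|\dot\zeta|\lesssim\omega/\varepsilon$. Thus $|\dot\nu|\lesssim D\omega^3/r$. Now
$$Z^+=\frac\nu PZ+h\Big(\frac{\dot\nu}P-\frac{\nu\dot P}{P^2}\Big).$$
By (13) and Lemma 2(ii), the first summand of $Y^+$ is at most $\nu\Lambda$ times the first summand of $Y$, plus $O(hD\omega^{12})$. By Lemma 2(iii), the second summand of $Y^+$ is at most $(1+O(D))\Lambda$ times that of $Y$, plus $O(hD\omega^3)$. As $\omega^{12}=\varepsilon^{-1/2}$, the lemma follows. □

**Lemma 5.** *Let $M_1=M_0/c_0$ and $V(u)=(1+|u|)^{1/2}$. Quantities without an index are evaluated at time $n$.*

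*(i) If $\Theta(u,\ell)$ is $C^1$, $|\Theta|\lesssim1$ and $|\Theta_\ell|\lesssim\omega$, then*
$$|\mathbb E[h\Theta_u]|\le M_1\mathbb E[h|\Theta|]+O(\mathbb EY).$$

*(ii) $\mathbb E[hD/\varepsilon]+\mathbb E[h\omega\varepsilon^{-1}\mathbf 1_{|\zeta|\le2}]\lesssim\mathbb Eh+\mathbb EY$.*

*(iii) For a constant $\lambda_2<1$,*
$$\mathbb E[h^+V^+]\le\lambda_2\mathbb E[hV]+O\big(\mathbb E[hD/\varepsilon]+\mathbb EY\big).$$

**Proof.** The function $h/\partial_su$, extended by zero, is smooth and compactly supported. Integration by parts in $s$ gives
$$\mathbb E[h(\Theta_u+k\Theta_\ell)]=-\mathbb E[Z\Theta].$$
The definition of $Y$ now gives (i).

For the first term in (ii), take $\Theta=\arctan w$ and use $D/\varepsilon\le1+\Theta_u$. For the second, take
$$\Theta=\arctan(\omega(w-w_*))+\arctan(\omega(w+w_*)).$$
Then $|\Theta_\ell|\lesssim\omega$ and $\Theta_u\ge\frac15\omega\varepsilon^{-1}\mathbf 1_{|\zeta|\le2}$.

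For (iii), let $M=M_1+1$. The function $\Theta=ur^{-1}e^{-Mr}$ satisfies $|\Theta|\le e^{-Mr}$ and
$$\Theta_u=(\varepsilon^2r^{-3}+M\varepsilon^2r^{-2}-M)e^{-Mr}\le(1+M)D/\varepsilon-Me^{-Mr}.$$
So (i) gives $\mathbb E[he^{-Mr}]\lesssim\mathbb E[hD/\varepsilon]+\mathbb EY$. Next, $\Theta=ur^{-1/2}e^{-2Mr}$ satisfies $|\Theta|\lesssim e^{-Mr}$ and $\Theta_u\ge\frac12r^{-1/2}e^{-2Mr}-O(e^{-Mr})$. A second use of (i) yields
$$\mathbb E[hr^{-1/2}e^{-2Mr}]\lesssim\mathbb E[hD/\varepsilon]+\mathbb EY.$$
Finally, Lemma 1(iii) implies
$$h^+V^+\le\lambda_2hV+O(hr^{-1/2}e^{-2Mr}).$$
Indeed, the first term suffices when $|u|$ exceeds a large constant, since then $D\le2\varepsilon^2$. The second term suffices otherwise. Averaging proves (iii). □

## 3. Main Results

We return to the SSPA (3) for the instance (2). Lebesgue measure is denoted by $|\cdot|$.

**Theorem 1.** *Let $m>1$ and $0<\underline\gamma\le\bar\gamma<2$. There are $c,d_0>0$ with the following property. For every sequence $\{\gamma_n\}\subset[\underline\gamma,\bar\gamma]$ and every $0<d\le d_0$, there is a Borel set $\Omega_d\subseteq[-d,d]^2$ with*
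$$|\Omega_d|\ge\big(1-c\,d^{(m-1)/24}\big)\,4d^2$$
*such that every orbit of (3) starting in $\Omega_d$ satisfies*
$$\frac1{n\ln n}\le\|z_n\|^{m-1}\le\frac{\ln^2n}n\quad\text{for all sufficiently large }n. \tag{14}$$

**Proof.** Consider first one horizontal segment, as in Section 2. Put
$$T_N=\sum_{n<N}\mathbb Eh_n,\quad J_N=\sum_{n<N}\mathbb E\frac{h_nD_n}{\varepsilon_n},\quad S_N=\sum_{n<N}\mathbb E\Big[\frac{h_n\omega_n}{\varepsilon_n}\mathbf 1_{|\zeta_n|\le2}\Big].$$
Lemma 4 gives $\sum_{n<N}\mathbb EY_n\lesssim\varepsilon_0^{-\alpha-1}+\bar\varepsilon^{1/2}J_N$. Sum Lemma 5(ii) over $n$ and absorb the term $\bar\varepsilon^{1/2}J_N$. Then sum Lemma 5(iii), using $V\ge1$ and $V(u_0)\le2/\varepsilon_0$. We obtain
$$J_N+S_N\lesssim T_N+\varepsilon_0^{-\alpha-1},\qquad T_N\lesssim J_N+\varepsilon_0^{-\alpha-1}. \tag{15}$$

*Step 1: most orbits remain regular.* Take $\alpha=-1-\eta$ with $0<\eta\le1$. Since $\varepsilon_n^\eta-\varepsilon_{n+1}^\eta\gtrsim\eta D_n\varepsilon_n^\eta$, telescoping gives $J_N\lesssim\varepsilon_0^\eta/\eta$. By (15),
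$$\sum_{n\ge0}\mathbb E[p_n\varepsilon_n^{1+\eta}]\lesssim\varepsilon_0^\eta/\eta. \tag{16}$$
For $\eta=1/24$, the bound on $S_N$ becomes
$$\sum_{n\ge0}\mathbb E[p_n\mathbf 1_{|\zeta_n|\le2}]\lesssim\varepsilon_0^{1/24}.$$
Let $\Gamma=\{s:|\zeta_n|>2\text{ for all }n\}$. On $\Gamma$ we have $p_n=p_0$ for all $n$. Off $\Gamma$ we have $p_n=p_0$ at the first time that $|\zeta_n|\le2$. Letting $p_0\uparrow1$, we find
$$\mathbb E[1-\mathbf 1_\Gamma]\lesssim\varepsilon_0^{1/24}. \tag{17}$$

*Step 2: the lower bound.* For $j=1,2$ we have $p_{n+1}\varepsilon_{n+1}^{-j}\le(1+O(D_n))p_n\varepsilon_n^{-j}$. Thus (15) with $\alpha=j-1$ gives
$$\mathbb E[p_N\varepsilon_N^{-j}]\lesssim\varepsilon_0^{-j}+\sum_{n<N}\mathbb E[p_n\varepsilon_n^{1-j}].$$
Applying this for $j=1$ and then for $j=2$ yields
$$\mathbb E[p_N\varepsilon_N^{-2}]\lesssim(N+1/\varepsilon_0)^2. \tag{18}$$
Hence $\sum_{i\ge1}(i2^i\varepsilon_{2^i})^{-2}$ is finite almost everywhere on $\Gamma$. Since $\varepsilon_n$ decreases, $1/\varepsilon_n=o(n\ln n)$ at these points.

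*Step 3: the upper bound.* Multiply (16) by $\eta$ and integrate over $0<\eta\le1$. Since $\int_0^1\eta\varepsilon^\eta d\eta\asymp\ell^{-2}$, the series $\sum\varepsilon_n\ell_n^{-2}$ converges almost everywhere on $\Gamma$. Its terms decrease, so $n\varepsilon_n\ell_n^{-2}\to0$. Step 2 gives $\ell_n\le2\ln n$ for large $n$. Therefore $\varepsilon_n=o(\ln^2n/n)$. By (7), (14) holds almost everywhere on $\Gamma$.

*Step 4: the square.* Consider the horizontal sections of $[-d,d]^2$ with $d^m\le|y_0|\le d$. They have $U=d/|y_0|^m\ge1$ and
$$U\varepsilon_0^2=m^2d|y_0|^{m-2}\le m^2\max\{d^{m-1},d^{(m-1)^2}\}\le1$$
for small $d$. So Steps 1–3 apply to them. Let $\Omega_d$ consist of the points of these sections that belong to the corresponding set $\Gamma$ and satisfy (14). The omitted sections make up a fraction $d^{m-1}$ of the square. Inequality (17) and Fubini's theorem finish the proof. □

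The step sizes do not affect the exponent. The next theorem shows how they affect the constant. Define
$$\psi_m(\gamma)=\frac m\pi\int_{\mathbb R}\phi_\gamma(w)\,dw,\qquad\phi_\gamma(w)=\Big(1-\frac{\gamma}{2m(1+w^2)}\Big)^{1-m}-1.$$
In particular, $\psi_2(\gamma)=\gamma/\sqrt{4-\gamma}$.

**Theorem 2.** *Let $\Omega_d$ be the set constructed in Theorem 1. For every measurable $\Omega'\subseteq\Omega_d$ of positive measure,*
$$\frac1{|\Omega'|}\int_{\Omega'}|y_n|^{1-m}\,dz_0=\sum_{j<n}\psi_m(\gamma_j)+o(n)\qquad(n\to\infty).$$

**Proof.** Fix a horizontal section and an admissible $p_0$, and take $\alpha=0$. Lemmas 4 and 5(ii), together with (8), give
$$\mathbb EY_{n+1}\le\lambda\mathbb EY_n+O(n^{-1/4})(1+\mathbb EY_n).$$
Hence $\mathbb EY_n\to0$. Put $\Pi=\prod_{j\ge0}\chi(\zeta_j)$, so that $\mathbb Ep_n\downarrow\bar p:=\mathbb E[p_0\Pi]$. Define measures $\mu_n$ on $\mathbb R$ by $\int\varphi\,d\mu_n=\mathbb E[p_n\varphi(u_n)]$.

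*Step 1: $\mu_n$ converges weakly to $\bar p\,du/(\pi(1+u^2))$.* By Lemma 5(ii) and (iii), $\int V\,d\mu_n$ is bounded, so the measures are tight. By Lemma 5(i), each weak limit $\mu$ satisfies $|\int\Theta'd\mu|\le M_1\sup|\Theta|$ for $\Theta\in C_c^1(\mathbb R)$. Thus it has a density of total variation at most $M_1$. These limit densities form a relatively compact subset of $L^1(\mathbb R)$.

Suppose that $\mu_{n_i}\to\mu^{(0)}$. After a diagonal extraction, $\mu_{n_i-j}\to\mu^{(j)}$ and $\rho_{n_i-j}\to\rho^{(j)}$ for every $j\ge1$. We have $f-B\to0$ locally uniformly off $u=0$, the limits have no atoms, and $\mathbb E[p_n-p_{n+1}]\to0$. Therefore $\mu^{(j-1)}$ is the image of $\mu^{(j)}$ under $B$ with parameter $\rho^{(j)}$.

In the variable $\xi=(u-\mathrm i)/(u+\mathrm i)$, the map $B$ becomes
$$\xi\mapsto\xi\,\frac{\xi+b}{1+b\xi},\qquad b=1-2\rho,$$
and $|b|$ is bounded away from one. The compositions $\mathcal B_j$ that carry $\mu^{(j)}$ to $\mu^{(0)}$ therefore tend to zero locally uniformly in the unit disc. For a fixed integer $l\ge1$, each Fourier coefficient of the $l$-th power $(\mathcal B_j)^l$ then tends to zero. So $(\mathcal B_j)^l\to0$ weak-star in $L^\infty$ of the circle, and hence uniformly on compact subsets of $L^1$. It follows that
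$$\int\xi^l\,d\mu^{(0)}=\lim_{j\to\infty}\int(\mathcal B_j)^l\,d\mu^{(j)}=0.$$
Thus $\mu^{(0)}$ is uniform in $\xi$, which is the claim.

*Step 2: the mean increment.* Since $D=(1+w^2)^{-1}+O(\varepsilon^2)$,
$$\varepsilon_{n+1}^{-1}-\varepsilon_n^{-1}=\varepsilon_n^{-1}\phi_{\gamma_n}(w_n)+O(\varepsilon_n).$$
Fix $\tau>0$ and apply Lemma 5(i) to $\Theta=\int_{u/\tau}^{u/\varepsilon}\phi_{\gamma_n}(v)\,dv$. For $\varepsilon\le\tau$ we have $|\Theta|\lesssim\min\{1,\tau/|u|\}$ and $|\Theta_\ell|\lesssim1$. Step 1 gives
$$\limsup_{n\to\infty}\Big|\mathbb E\frac{p_n\phi_{\gamma_n}(w_n)}{\varepsilon_n}-\frac{\bar p}\pi\int\frac{\phi_{\gamma_n}(v)\,dv}{1+\tau^2v^2}\Big|\lesssim\int\frac{\min\{1,\tau/|u|\}}{1+u^2}\,du.$$
Here we used that the functions $\phi_\gamma$ form a compact family in the supremum norm. Letting $\tau\to0$ yields
$$\mathbb E[p_n(\varepsilon_{n+1}^{-1}-\varepsilon_n^{-1})]=\bar p\,\psi_m(\gamma_n)/m+o(1).$$
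The loss caused by the cutoff is negligible, because Lemma 5(ii) and (8) give
$$\mathbb E[(p_n-p_{n+1})\varepsilon_{n+1}^{-1}]\lesssim\mathbb E[p_n\varepsilon_n^{-1}\mathbf 1_{|\zeta_n|\le2}]\to0.$$
Since $|y_n|^{1-m}=m/\varepsilon_n$, summation shows that $\mathbb E[p_nX_n]\to0$, where
$$X_n=\frac1n\Big(|y_n|^{1-m}-\sum_{j<n}\psi_m(\gamma_j)\Big).$$

*Step 3: removing the weights.* By (18), $\mathbb E[p_nX_n^2]\lesssim\varepsilon_0^{-2}$. Since $p_n\downarrow p_0\Pi$, the Cauchy–Schwarz inequality gives $\mathbb E[p_0\Pi X_n]\to0$. Letting $p_0\uparrow1$ in the second moment bound shows that $\Pi X_n$ is bounded in $L^2$. The admissible functions span a dense subspace of $L^2$, so $\Pi X_n\to0$ weakly.

As $\Pi=1$ on $\Gamma$, the integral of $X_n$ over each horizontal section of $\Omega'$ tends to zero. On $\Omega_d$ the number $\varepsilon_0$ is bounded below, so dominated convergence in $y_0$ completes the proof. □

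**Corollary 1.** *Let $q=x^2+y^4$, and fix step sizes in a compact subinterval of $(0,1)$. Then every hypothesis of [4, Theorem 1] other than (1) holds. Nevertheless, the set of starting points from which the SSPA converges linearly, or even at order $O(n^{-1-\eta})$ for some $\eta>0$, has Lebesgue density zero at the solution.*

**Proof.** Apply Theorem 1 with $m=2$. □

## 4. Examples

We now construct orbits that are slower and faster than (14). The first result shows that the upper bound of [8] is attained on the instance (2).

**Theorem 3.** *Let $m>1$ and $\{\gamma_n\}\subset[\underline\gamma,\bar\gamma]\subset(0,2)$. For every sufficiently small $y_0>0$ there is an $x_0$ such that $\|z_n\|\asymp n^{-1/(2m-2)}$ for all large $n$.*

**Proof.** Choose $0<b_1<b_2$ such that $B(b_2)>1$ and $B(b_1)<-b_2-1$ for all admissible $\rho$. For small $\varepsilon$ we then have $f(b_2,\ell)>0$ and $f(b_1,\ell)<-b_2$. Also, $f$ is odd in $u$.

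Consequently, if $|u_n|$ maps a compact interval of values of $u_0$ onto $[b_1,b_2]$, then $|u_{n+1}|$ maps some compact subinterval onto $[b_1,b_2]$. Start from $[b_1,b_2]$ and take a point common to these nested intervals. Along its orbit $D_n\asymp\varepsilon_n^2$, so (7) and (8) give the result. □

The second result shows that the exceptional set in Theorem 1 can have interior points.

**Theorem 4.** *Let $m>1$ and $0<\underline\gamma<\bar\gamma<2$. Every neighborhood of the origin contains a nonempty open set $\mathcal O$ with the following property. For one sequence $\{\gamma_n\}\subset[\underline\gamma,\bar\gamma]$, all orbits of (3) starting in $\mathcal O$ converge linearly.*

**Proof.** We build a reference orbit and its step sizes in stages. Each stage will have zero derivative at its reference starting point. We begin at $u_0=1/\varepsilon_0$, that is, $x_0=y_0/m$, with $\varepsilon_0$ as small as needed.

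*Step 1: steering.* Fix $\rho'<\rho''$ in the interior of the admissible range. For constant $\rho\in[\rho',\rho'']$, the $N$-th preimage of $0$ under the positive inverse branch of $B$ is continuous in $\rho$ and comparable to $(1-\rho)^{-N}$. By the intermediate value theorem, each large $v_0$ therefore has an orbit $v_0,\dots,v_N=0$ under some such $B$, with $N=O(\ln v_0)$ and $v_j\gtrsim1$ for $j<N$.

For $|u|\gtrsim1$, formula (5) shows that $(f-B)/(u+1/u)$ is $O(\varepsilon^2)$ in $C^1$ with respect to $\rho$. Moreover, $\partial_\rho B=-(u+1/u)$. Suppose that $u/v_0$ is close to one. By the implicit function theorem, there are admissible step sizes for which the true orbit passes exactly through $v_1,\dots,v_{N-1}$ and then lands on a prescribed curve $w=\tau(\ell)$, provided that $\tau$ is bounded in $C^1$. These step sizes depend continuously on the initial point and on $\tau$. Negative $u$ is handled by symmetry.

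From a point with $|u|\asymp1/\varepsilon$, this steering takes $O(\ell)$ steps and changes $\ell$ by $O(\varepsilon^2\ell)$. All other steps below use the fixed parameter $\rho'$. A step from a point with $|w|\asymp1$ leads again to $|u|\asymp1/\varepsilon$, so steering can be repeated.

*Step 2: a block with zero derivative.* For bounded $w$, the Jacobian determinant of one step, multiplied by $\varepsilon^2$, is a smooth function of $(w,\varepsilon^2)$. At $\varepsilon=0$ it equals
$$-\rho(F'-FG')=-\rho e^{G}\frac{d}{dw}\frac{w}{1-a+w^2}.$$
This has a simple zero at $w=\sqrt{1-a}$, and $\sqrt{1-a}>w_*$ by (6). So the determinant vanishes on a smooth curve $\mathcal F$ of the form $w=\sqrt{1-a}+O(\varepsilon^2)$, which consists of regular points. On $\mathcal F$ the range of the Jacobian is spanned by $(f_u,g_u)$, and $f_u>0$ by Lemma 2(i).

Perform three moves:

1. Steer to $\mathcal F$ and take one step.
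2. Steer to $w=\tau$ and take one step, where $\tau\in[w_*-\eta,w_*+\eta]$.
3. Steer to $\mathcal F$ and take one step.

For a small constant $\eta$, the same steering orbits $\{v_j\}$ serve for all these $\tau$. The whole block then depends continuously on $\tau$.

Follow the vector $(1,0)$ from the first visit to $\mathcal F$ to the end of the block. For $\tau=w_*\pm\eta$, all points are regular, so Lemma 2 applies at every step. The first component of the final vector is the product of the factors $P$. All of them are positive, except possibly the one at $w=\tau$, which has the sign of $\tau-w_*$. Hence this first component vanishes for some intermediate $\tau$.

The final vector is a multiple of $(f_u,g_u)$ with $f_u>0$, so for this $\tau$ it is zero. The image of $(1,0)$ spans the range of the Jacobian at the first visit to $\mathcal F$. Therefore the block, with its step sizes now fixed, has zero derivative at the reference point.

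*Step 3: a run near the $y$-axis.* Let $L_i$ be the value of $\ell$ at the start of stage $i$. After the block of Step 2, steer to $w=\tau\in[0,1]$ and take $j=\lceil\eta' L_i\rceil$ steps, where $\eta'>0$ is a small constant.

The maximum of $|w|$ over these $j+1$ points is continuous in $\tau$. It is zero for $\tau=0$ and at least one for $\tau=1$. Choose $\tau$ so that it equals one. Since $|w^+|>|w|$ for $0<|w|\le1$, the maximum is attained at the last point. One further step gives $|u|\asymp1/\varepsilon$ and ends the stage.

Each of these $j+1$ steps has $g\asymp1$. For small $\eta'$ and large $L_0$, stage $i$ therefore has $O(L_i)$ steps, and
$$(1+c_1)L_i\le L_{i+1}\le1.1L_i$$
for a constant $c_1>0$. Thus $\ell_n\gtrsim n$ along the reference orbit.

*Step 4: stability.* By Lemma 1, each step of stage $i$ has first and second derivatives at most $e^{O(L_i)}$ within distance one of the reference point, in the coordinates $(u,\ell)$. Put $K_i=e^{c_2L_i^2}$ with a large constant $c_2$. By the chain rule, an orbit that starts the stage at distance $\delta_i\le1/K_i$ from the reference orbit stays within distance one of it throughout the stage. Since the stage has zero derivative, Taylor's formula gives
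$$\delta_{i+1}\le K_i\delta_i^2.$$
As $K_{i+1}\le K_i^{1.21}$, the inequality $\delta_i\le K_i^{-2}$ implies $\delta_{i+1}\le K_i^{-3}\le K_{i+1}^{-2}$.

Hence every orbit with $\delta_0<K_0^{-2}$ stays within distance one of the reference orbit forever. On this open set $\varepsilon_n$ decays geometrically, and (7) gives linear convergence. □
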